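\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Exact Rate and the Leading Error Term in the Null Limit Theorem for the Gini Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under independence, $n$ times the sample Gini correlation between a numerical vector $X$ and a categorical variable converges to a weighted sum of chi-squared variables. We determine the error of this approximation. For every $X$ with infinite support whose Gini correlation of exponent $\alpha$ is defined, the Kolmogorov distance lies between two constant multiples of $\E\min(\|X\|^\alpha,\|X\|^{2\alpha}/n)$. Thus the moment of order $2\alpha$ assumed by Dang, Nguyen, Chen and Zhang is necessary and sufficient for the rate $1/n$. We also find the leading term of the error. When that moment is finite and $X$ is continuous, it is an explicit Edgeworth term, with remainder $o(1/n)$ and no Cram\'er condition. When the moment is infinite, it is the effect of a single outlying observation.
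\vskip.2cm
\noindent{\bf Keywords:} Edgeworth expansion, Energy distance, Gini correlation, Heavy tails, Rate of convergence
\end{abstract}

\section{Introduction}

Deciding whether a numerical vector $X$ depends on a class label $Y$ is a basic statistical task. The Gini correlation $\rho_g(\alpha)$ of Dang, Nguyen, Chen and Zhang (2018) \cite{Dang} is the share of the mean distance $\E\|X-X'\|^\alpha$ that lies between classes, and it vanishes exactly under independence. Inference on independence rests on their Theorem 4.3: if $\rho_g(\alpha)=0$ and $\E\|X\|^{2\alpha}<\infty$, then $n\hat\rho_g(\alpha)$ converges to a Gaussian quadratic form. The DISCO statistic of Rizzo and Sz\'ekely (2010) \cite{Rizzo} gives an equivalent test. Sang and Dang (2023) \cite{Sang} obtained a normal limit in high dimension, and Henze and Jim\'enez-Gamero (2026) \cite{Henze} treated a logarithmic version. Edelmann (2026) \cite{Edelmann} justified the spectral approximation for generalized distance covariances, assuming only finite mean distances. These limit theorems do not quantify the error.

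Rates are known for quadratic statistics without a random denominator. Bentkus and G\"otze (1999) \cite{BGa} proved bounds of order $1/n$ for degenerate $U$-statistics, and G\"otze and Zaitsev (2014) \cite{GZ} did so for quadratic forms in dimension at least five. Borovskikh and Weber (2002) \cite{BW} gave upper bounds in terms of truncated moments. Liu et al.\ (2026) \cite{Liu} found the worst-case rates for kernels with three moments. Longer expansions were obtained under additional conditions by G\"otze (1979) \cite{Gotze} for von Mises functionals, and by Robinson (1980) \cite{Robinson} for the permutation law of the scalar ANOVA statistic. None of these results determines the error for $\hat\rho_g(\alpha)$. Its denominator typically fluctuates by $n^{-1/2}$ or more, so Slutsky's theorem cannot transfer a rate near $1/n$.

For normal limits there is a sharper theory, which gives the exact order of the error for each individual distribution. It was developed by Hall (1982) \cite{Hall} for sums and by Hall and Wang (2004) \cite{HW} for Student's statistic. We establish such a theory for the non-normal limit of the Gini correlation. Our results, collected in Theorem \ref{main}, hold for $X$ with infinite support and $\E\|X\|^\alpha<\infty$.
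\begin{itemize}
\item The exact rate. The Kolmogorov distance between $n\hat\rho_g(\alpha)$ and its limit is bounded above \emph{and below} by constant multiples of
\begin{equation}\label{ell}
\ell_n=\E\min\big(\|X\|^\alpha,\ \|X\|^{2\alpha}/n\big).
\end{equation}
\item The coefficient of $1/n$ in the null distribution function, with remainder $o(1/n)$, for every continuous $X$ satisfying the moment condition of \cite{Dang}.
\item The leading term, with remainder $o(\ell_n)$, whenever that condition fails. No regularity of the tail is required.
\end{itemize}

Section \ref{sec:mot} rewrites the statistic in a Hilbert space and introduces the two correction terms. Section \ref{sec:main} contains the main theorem and three examples. The two Fourier estimates used in its proof are established in Section \ref{sec:cf}. Section \ref{sec:con} lists open questions, and a short Supplement derives the remarks and examples.

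\section{Motivation}\label{sec:mot}
\subsection{Hilbert space representation}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X\in\R^d$ and $P(Y=k)=p_k>0$ for $k=1,\dots,K$, with $K\ge2$. Throughout, we assume that
\begin{equation}\label{standing}
X\text{ and }Y\text{ are independent},\quad 0<\alpha<2,\quad \E\|X\|^\alpha<\infty,\quad X\text{ has infinite support}.
\end{equation}
Put $\Delta=\E\|X_1-X_2\|^\alpha$. With class sizes $n_k$ and $\hat p_k=n_k/n$, the estimator of \cite{Dang} is
\[
\hat\rho_g(\alpha)=1-\frac{\sum_k\hat p_k\hat\Delta_k}{\hat\Delta},\qquad
\hat\Delta_k=\frac1{n_k^2}\sum_{Y_i=Y_j=k}\|X_i-X_j\|^\alpha,\qquad
\hat\Delta=\frac1{n^2}\sum_{i,j}\|X_i-X_j\|^\alpha .
\]
Empty classes are omitted, and $\hat\rho_g(\alpha)=0$ if $\hat\Delta=0$. We write $T=n\hat\rho_g(\alpha)$.

By Schoenberg (1938) \cite{Schoenberg}, there is a map $\phi$ from $\R^d$ to a real separable Hilbert space $\mathcal H$ with $\phi(0)=0$ and $\|\phi(x)-\phi(x')\|^2=\|x-x'\|^\alpha$. We take $\mathcal H$ to be the closed span of its range. Define
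\[
\xi(x)=\sqrt{2/\Delta}\,\big(\phi(x)-\E\phi(X)\big),\qquad \xi=\xi(X),\qquad R=\|\xi\|^2,\qquad \Sigma=\E\,\xi\otimes\xi ,
\]
and let $\xi_i,R_i$ be the values at $X_i$. Then $\E\xi=0$ and $\operatorname{tr}\Sigma=\E R=1$. All quantities below can be computed from distances, because
\[
\Delta\,\ip{\xi(x)}{\xi(x')}=\E\|x-X\|^\alpha+\E\|x'-X\|^\alpha-\|x-x'\|^\alpha-\Delta .
\]

We need two consequences of $\alpha<2$. First, if $\sum c_j=0$, then $\|\sum c_j\phi(x_j)\|^2$ is a positive multiple of $\int|\sum c_je^{i\ip t{x_j}}|^2\|t\|^{-d-\alpha}dt$. Distinct points therefore have affinely independent images, and $\Sigma$ has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Second, for fixed $x'$ we have $\ip{\phi(x)}{\phi(x')}=O(1+\|x\|^{\alpha-1})=o(\|\phi(x)\|)$ as $\|x\|\to\infty$. Hence $\xi(x)/\|\xi(x)\|$ tends weakly to zero. Since $\Sigma$ is compact,
\begin{equation}\label{far}
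s(x):=\frac{\ip{\xi(x)}{\Sigma\xi(x)}}{\|\xi(x)\|^2}\to0,\qquad \|\xi(x)\|^2\sim\frac{2\|x\|^\alpha}{\Delta}\qquad(\|x\|\to\infty).
\end{equation}
The sequence (\ref{ell}) tends to zero, and $n\ell_n$ is positive and increases to $\E\|X\|^{2\alpha}$. By (\ref{far}), it is comparable to $\E\min(R,R^2/n)$. In proofs, $\ell_n$ denotes this equivalent version.

Let $e_k\in\R^K$ be $\hat p_k^{-1/2}$ times the $k$th coordinate vector, minus $(\sqrt{\hat p_1},\dots,\sqrt{\hat p_K})$. Then
\begin{equation}\label{scores}
\ip{e_k}{e_l}=\frac{I(k=l)}{\hat p_k}-1,\qquad \sum_k\hat p_ke_k=0,\qquad \sum_k\hat p_k\,e_k\otimes e_k=\Pi,
\end{equation}
where $\Pi$ is the projection onto the span of the $e_k$, which has dimension $K-1$. The Gini correlation is the ratio of the between-class and total sums of squares of the $\xi_i$. Thus
\begin{equation}\label{rep}
T=\frac{\|W\|^2}{V-y},\qquad W=\frac1{\sqrt n}\sum_i\xi_i\otimes e_{Y_i},\qquad V=\frac1n\sum_iR_i,\qquad y=\Big\|\frac1n\sum_i\xi_i\Big\|^2 .
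\end{equation}
The limit of $T$ is $Q=\|Z\|^2$ with $Z\sim N(0,\Sigma\otimes\Pi)$. In terms of independent chi-squared variables,
\[
Q=\sum_j\lambda_j\chi^2_{K-1,j},\qquad \psi(z):=\E e^{zQ}=\prod_j(1-2z\lambda_j)^{-(K-1)/2},\qquad G(x):=P(Q\le x).
\]
The coefficients printed in Theorem 4.3 of \cite{Dang} differ from those of the form $\Pi$; the law above is the corrected version. Because $\Sigma$ has infinite rank, $\psi$ and its derivatives decay faster than any power of $|z|$ in the strip $|\re z|\le1/8$. In particular, $G'$ is a Schwartz function.

\subsection{Proposed corrections}

Suppose that one observation has $R_i=nu$. By (\ref{far}), its contribution to $W$ is almost orthogonal to $Z$. It should therefore change $Q$ into $(Q+u\eta)/(1+u)$, where $\eta$ is independent of $Q$ and equals $\eta_k=1/p_k-1$ with probability $p_k$. Note that $\E\eta=\E Q=K-1$. The part of this change that is linear in $u$ is already contained in $G$. This suggests the first correction.

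\begin{definition}
For $u\ge0$, the outlier correction is
\begin{equation}\label{H}
H_u(x)=\sum_kp_k\Big\{G\big(x+u(x-\eta_k)\big)-G(x)-u(x-\eta_k)G'(x)\Big\}.
\end{equation}
\end{definition}

The function $H_u$ vanishes for $x<0$, and for $x>\max_k\eta_k$ all arguments of $G$ in (\ref{H}) are at least $x$. Taylor's formula and the decay of $G'$ therefore give
\begin{equation}\label{Hbound}
(1+|x|)^3|H_u(x)|+|\partial_xH_u(x)|+\|\nabla_pH_u(x)\|\le C\min(u,u^2),\qquad |\partial_uH_u(x)|\le C\min(1,u),
\end{equation}
uniformly when the $p_k$ are bounded away from zero.

When $\E R^2<\infty$, ordinary observations determine the error and a different term is needed. Put $h=\sum_k1/p_k$ and $b_{ij}=b_{ij}(z)=\ip{\xi_i}{(I-2z\Sigma)^{-1}\xi_j}$. Inner products, variances and covariances are extended to complex arguments without conjugation.

\begin{definition}
If $\E R^2<\infty$, the Edgeworth correction is the Schwartz function $\Psi$ with $\int e^{itx}d\Psi(x)=\widehat\Psi(it)$, where, with primes denoting derivatives in $z$,
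\begin{align}
\widehat\Psi(z)={}&z\psi'+\tfrac12\Var(R)\,z(z\psi)''-(K-1)\,z\big(z\psi\Cov(R_1,b_{11})\big)'\nonumber\\
&+\tfrac12(h-2K+1)\,z^2\psi\,\big(\Var b_{11}-2\E b_{12}^2\big)\nonumber\\
&+z^3\psi\,\big\{(h-K^2)\,\E b_{11}b_{12}b_{22}+\tfrac23(h-3K+2)\,\E b_{12}^3\big\}.\label{Psi}
\end{align}
\end{definition}

Such a function exists because $\widehat\Psi(it)$ is a Schwartz function vanishing at zero. The terms containing $\Var(R)$ cancel at first order, so
\begin{equation}\label{first}
\widehat\Psi(z)=(K-1)z+O(z^2)\qquad(z\to0).
\end{equation}

\section{Exact Rate and Leading Term}\label{sec:main}
\subsection{Main theorem}

Call $X$ \emph{non-lattice} if there is no $a>0$ such that $\|x-x'\|^\alpha\in a\mathbb Z$ for all $x,x'$ in its support. This holds whenever the support has an accumulation point, and hence for every continuous $X$.

\begin{theorem}\label{main}
Assume (\ref{standing}), and let $D_n=\sup_x|P(n\hat\rho_g(\alpha)\le x)-G(x)|$.
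\begin{enumerate}
\item There are $0<c<C<\infty$, depending on $\alpha$ and the law of $(X,Y)$, such that $c\,\ell_n\le D_n\le C\ell_n$ for all large $n$.
\item If $\E\|X\|^{2\alpha}<\infty$ and $X$ is non-lattice, then
\[
\sup_x\big|P(n\hat\rho_g(\alpha)\le x)-G(x)-n^{-1}\Psi(x)\big|=o(1/n).
\]
\item If $\E\|X\|^{2\alpha}=\infty$, then
\[
\sup_x\big|P(n\hat\rho_g(\alpha)\le x)-G(x)-n\E H_{R/n}(x)\big|=o(\ell_n).
\]
\end{enumerate}
The same statements hold for fixed class sizes with $n_k/n\to p_k$.
\end{theorem}

\noindent{\bf Proof.} Let $\Psi_n=\Psi/n$ if $\E R^2<\infty$, and $\Psi_n=n\E H_{R/n}$ otherwise. In both cases $\Psi_n$ has bounded variation, vanishes at $\pm\infty$, and satisfies $|\Psi_n|+|\Psi_n'|\le C\ell_n$. We proceed in three steps.

\emph{Step 1: the expansions.} Let $p_*=\frac12\min_kp_k$. Outside an event of probability $O(e^{-cn})$, all $\hat p_k\ge p_*$. Condition on such labels, and let $\Psi_n^*$ be $\Psi_n$ with $\hat p$ in place of $p$. Apply Esseen's smoothing inequality (Chapter V of \cite{Petrov}) with cutoff $Bn$, together with Lemma \ref{low} below. For each fixed $B\ge1$ this gives
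\[
\sup_x|P(T\le x\mid Y_1,\dots,Y_n)-G(x)-\Psi_n^*(x)|\le o(\ell_n)+C\int_{t_n}^{Bn}|f_n(it)|\frac{dt}t+\frac C{Bn},
\]
where $f_n(it)$ is the conditional characteristic function of $T$, and $t_n$ is as in that lemma. By Lemma \ref{high}, the right side is $o(\ell_n)+O(1/n)$. This is $o(\ell_n)$ if $\E R^2=\infty$. In the non-lattice case the integral is itself $o(\ell_n)$, and letting $B\to\infty$ shows that the left side is $o(\ell_n)$.

These estimates are uniform in the labels. By (\ref{Hbound}) and (\ref{Psi}), we also have $|\Psi_n^*-\Psi_n|\le C\ell_n\|\hat p-p\|$. Averaging over the labels proves Parts 2 and 3 and the upper bound in Part 1.

\emph{Step 2: the lower bound when $\E R^2<\infty$.} For real $z<0$, integration by parts gives $|\E e^{zT}-\psi(z)|\le D_n$. If $|z|$ is small, then $n(\E e^{zT}-\psi(z))\to\widehat\Psi(z)$ by Lemma \ref{low}, and $\widehat\Psi(z)\ne0$ by (\ref{first}). Hence $D_n\ge c/n$, and in this case $1/n$ is comparable to $\ell_n$.

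\emph{Step 3: the lower bound when $\E R^2=\infty$.} From (\ref{H}),
\begin{align*}
-2\int(x-K+1)H_u(x)\,dx&=\int(x-K+1)^2\,dH_u(x)\\
&=\Var(Q)\Big\{\frac1{(1+u)^2}-1+2u\Big\}+\frac{u^2\Var(\eta)}{(1+u)^2}\ \ge\ \Var(Q)\min(u,u^2).
\end{align*}
Put $u=R/n$, take expectations and multiply by $n$. Splitting the integral at $x=M\ge1$ and using (\ref{Hbound}), we obtain
\[
\Var(Q)\,\ell_n\le CM^2\sup_x|\Psi_n(x)|+C\ell_n/M .
\]
A large fixed $M$ gives $\sup|\Psi_n|\ge c\ell_n$. Part 3 completes the proof. \hfill$\square$

\medskip
The following remarks, like the examples after them, are derived in the Supplement.

\begin{remark}\label{iff}
$D_n=O(1/n)$ if and only if $\E\|X\|^{2\alpha}<\infty$, and $D_n$ is never $o(1/n)$. For $0<a<1$, $D_n=O(n^{-a})$ if and only if $P(\|X\|^\alpha>t)=O(t^{-1-a})$.
\end{remark}

\begin{remark}\label{support}
Some condition on the support is needed. If $X$ is a fair Bernoulli variable, $K=2$ and $n_1=n_2$, then $D_n\ge cn^{-1/2}$.
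\end{remark}

\subsection{Examples}

\noindent{\bf Example 1.} Let $X$ be normal or exponential, as in the null cases of the examples in \cite{Dang}. Then $nD_n\to\sup_x|\Psi(x)|\in(0,\infty)$. The test with critical value $x_\gamma=G^{-1}(1-\gamma)$ has size $\gamma-\Psi(x_\gamma)/n+o(1/n)$. To this order, class imbalance enters only through $h=\sum_k1/p_k$.

\medskip
\noindent{\bf Example 2.} Let $P(\|X\|^\alpha>t)$ be regularly varying with index $-\beta$, where $1<\beta<2$. Then, uniformly in $x$,
\[
\frac{P(n\hat\rho_g(\alpha)\le x)-G(x)}{nP(\|X\|^\alpha>n\Delta/2)}\longrightarrow\beta\int_0^\infty H_u(x)\,u^{-\beta-1}du .
\]

\noindent{\bf Example 3.} Let $X$ be Cauchy. The exact order of $D_n$ is $1/n$ for $\alpha<1/2$, $(\log n)/n$ for $\alpha=1/2$, and $n^{1-1/\alpha}$ for $1/2<\alpha<1$. For the exponents $0.5$ and $0.75$ tabulated in \cite{Dang}, the limit law is thus accurate to the orders $(\log n)/n$ and $n^{-1/3}$, respectively.

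\section{Characteristic Function}\label{sec:cf}

In this section the labels are fixed, and $p_k$ stands for $\hat p_k\ge p_*$, also in $\eta$, $h$ and $\Psi_n$. All estimates are uniform over such labels. We write $f_n(z)=\E e^{zT}$, $\widehat\Psi_n(it)=\int e^{itx}d\Psi_n(x)$ and $z_0=p_*^2/2\le1/8$.

\subsection{Low frequencies}

We replace the observations by Gaussian ones, using the operator form of Lindeberg's method \cite{Trotter}. The derivatives of $e^{it\|w\|^2}$ are unbounded, and $W$ may have only two moments. We therefore make the replacement for $e^{zT}$ with $\re z<0$, and return to the imaginary axis by complex interpolation.

\begin{lemma}\label{low}
There is $\delta\in(0,1)$ such that, with $t_n=\ell_n^{-\delta}$,
\[
\int_0^{t_n}|f_n(it)-\psi(it)-\widehat\Psi_n(it)|\frac{dt}t+\int_{t_n}^\infty\big(|\psi(it)|+|\widehat\Psi_n(it)|\big)\frac{dt}t=o(\ell_n).
\]
If $\E R^2<\infty$, then also $f_n(z)=\psi(z)+\widehat\Psi(z)/n+o(1/n)$ for each $z\in[-z_0/9,0]$.
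\end{lemma}

\noindent{\bf Proof.} \emph{Step 1: an exponential moment.} We claim that
\begin{equation}\label{expmom}
\E e^{z_0T}\le\sqrt2 .
\end{equation}
Condition on the unordered sample, and suppose $\hat\Delta>0$. Center and rescale the $\xi_i$ to vectors $v_i$ with $\sum v_i=0$ and $\sum\|v_i\|^2=1$. Then $T=\sum_k\|S_k\|^2/p_k$, where $S_k$ is the sum of the $v_i$ over a uniformly random subset of size $n_k$.

The membership indicators $I_i$ of this subset are negatively associated \cite{JP}. Separate positive and negative coefficients by the Cauchy--Schwarz inequality, and apply Hoeffding's lemma. This gives $\E\exp\{\sum c_i(I_i-p_k)\}\le\exp(\sum c_i^2/4)$ for real $c_i$. Take $c_i=\ip\gamma{v_i}$, with $\gamma$ standard normal on the span of the $v_i$, and average over $\gamma$. We get
\[
\E e^{\|S_k\|^2/2}\le\det\Big(I-\tfrac12\sum v_i\otimes v_i\Big)^{-1/2}\le\sqrt2 .
\]
Since $z_0T\le K^{-1}\sum_k\|S_k\|^2/2$, convexity proves (\ref{expmom}).

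\emph{Step 2: Gaussian replacement.} Consider functions $F(w,v)$ on $(\mathcal H\otimes\R^K)\times\R$ that are bounded together with all their Fr\'echet derivatives. Let $\|F\|_j$ be the largest supremum norm of a derivative of order at most $j$. We say that an operator $\mathcal O$ is $O(\epsilon_n)$ if, for some fixed $j$, we have $\|\mathcal OF\|_i\le C_i\epsilon_n\|F\|_{i+j}$ for all $i$. Put $a_k=\xi\otimes e_k/\sqrt n$ and $u=R/n$, let $\gamma\sim N(0,\Sigma)$, and define
\begin{align*}
\mathcal P_kF&=\E F(w+a_k,v+u),&\mathcal N_kF&=\E F\big(w+\gamma\otimes e_k/\sqrt n,\ v+1/n\big),\\
\mathcal B_kF&=\tfrac n2\E D_w^2F[a_k,a_k]+\partial_vF,&\mathcal CF&=\tfrac n6\textstyle\sum_kp_k\E\big[D_w^3F[a_k,a_k,a_k];\,u\le1\big],\\
\mathcal A_k&=n(\mathcal P_k-I)-\mathcal B_k,&\mathcal A&=\textstyle\sum_kp_k\mathcal A_k .
\end{align*}
These operators commute, and $\mathcal P_k,\mathcal N_k$ are contractions in every $\|\cdot\|_j$.

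We have $\E a_k=0$, $n\E u=1$ and $\|a_k\|^2\le u/p_*$. Use Taylor's formula on $\{u\le1\}$, and bound each term by $Cu$ on $\{u>1\}$. Since $n\E\min(u,u^2)=\ell_n$, the operator $\mathcal A_k$ differs by $O(\ell_n)$ from
\[
F\mapsto n\E\big[\tfrac16D_w^3F[a_k,a_k,a_k]+u\,\partial_vD_wF[a_k];\ u\le1\big].
\]
By the Cauchy--Schwarz inequality, $m_n:=n\E[u^{3/2};u\le1]\le\sqrt{\ell_n}$. Hence $\mathcal A_k$ and $\mathcal C$ are $O(\sqrt{\ell_n})$. Moreover $\mathcal A=\mathcal C+O(\ell_n)$, because $\sum p_ke_k=0$ removes the mixed derivative.

The operator $\mathcal N_k$ is the Gaussian semigroup with generator $\mathcal B_k$, taken at time $1/n$. Recalling that $1/n\le C\ell_n$, we find
\[
\mathcal D_k:=\mathcal P_k-\mathcal N_k=\frac{\mathcal A_k}n-\frac{\mathcal B_k^2}{2n^2}+O(n^{-3})=O(\sqrt{\ell_n}/n).
\]
Let $\mathcal P=\prod_i\mathcal P_{Y_i}$ and $\mathcal N=\prod_i\mathcal N_{Y_i}$. Then $\mathcal PF(0,0)=\E F(W,V)$ and $\mathcal NF(w,v)=\E F(w+Z,v+1)$. Telescoping once gives
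\begin{equation}\label{one}
\mathcal P=\mathcal N+O(\sqrt{\ell_n}),
\end{equation}
and this bound requires only that the $e_k$ be bounded. Telescoping three times gives
\[
\mathcal P=\mathcal N+\sum_i\mathcal D_{Y_i}\prod_{l\ne i}\mathcal N_{Y_l}+\sum_{i<j}\mathcal D_{Y_i}\mathcal D_{Y_j}\prod_{l\ne i,j}\mathcal N_{Y_l}+O(\ell_n^{3/2}).
\]
Restoring the omitted factors $\mathcal N_k=I+O(1/n)$ costs $O(\sqrt{\ell_n}/n)$. Also, $\sum_{i<j}\mathcal D_{Y_i}\mathcal D_{Y_j}=\frac12(\sum_i\mathcal D_{Y_i})^2+O(\ell_n/n)$. Therefore
\begin{equation}\label{two}
\mathcal P=(I+\mathcal L)\mathcal N+O(\ell_n^{3/2}),\qquad \mathcal L=\mathcal A+\tfrac12\mathcal C^2-\frac1{2n}\sum_kp_k\mathcal B_k^2 .
\end{equation}

\emph{Step 3: the line $\re z=-z_0/9$.} In this step, the $O$-terms may contain a fixed power of $1+|z|$. Choose a smooth $\theta>0$ that is constant on $(-\infty,0]$ and equals $1/v$ for $v\ge1/2$. Put $\sigma=\|w\|^2\theta(v)$. Every derivative of $\sigma$ is bounded by a multiple of $1+\sigma$. Hence each norm $\|\cdot\|_j$ of
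\[
F=e^{z\sigma}\qquad\text{and}\qquad F_1=z\sigma e^{z\sigma}\theta(v)
\]
is $O(1)$. As the $R_i$ are nonnegative with mean one, $P(V<1/2)\le e^{-cn}$. On $\{V\ge1/2\}$, (\ref{rep}) gives
\begin{equation}\label{center}
e^{zT}=F(W,V)+yF_1(W,V)+O\big(\min(y,y^2)\big).
\end{equation}
This is Taylor's formula when $y\le1/4$, and is trivial otherwise.

Write $y=\|W_0\|^2/n$, where $W_0=n^{-1/2}\sum\xi_i$. Split $W_0$ into the centered contributions of $\{R_i\le n\}$ and $\{R_i>n\}$. The first has a bounded fourth moment, and the second has second moment at most $\ell_n$. Thus
\begin{equation}\label{trunc}
\E\min\big(\|W_0\|^2,\epsilon\|W_0\|^4\big)\le C(\epsilon+\ell_n),\qquad 0<\epsilon\le1 .
\end{equation}
The choice $\epsilon=1/n$ shows that the remainder in (\ref{center}) has mean $O(\ell_n/n)$.

Next, use (\ref{trunc}) to replace $\|W_0\|^2$ by $(1-e^{-\epsilon\|W_0\|^2})/\epsilon$, and apply (\ref{one}) with $(e_k,1)$ in place of $e_k$. The Gaussian counterparts of $W$ and $W_0$ are independent, by (\ref{scores}). We obtain
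\[
\E\big[\|W_0\|^2F_1(W,V)\big]=\E F_1(Z,1)+O\big(\epsilon+\sqrt{\ell_n}/\epsilon\big),\qquad \E F_1(Z,1)=z\psi'(z).
\]
Take $\epsilon=\ell_n^{1/4}$, and apply (\ref{two}) to $F$. The result is
\begin{equation}\label{line}
f_n(z)=\psi(z)+\Lambda_n(z)+O(\ell_n^{5/4}),\qquad \Lambda_n(z)=\mathcal L\Phi(0,0)+z\psi'(z)/n ,
\end{equation}
where $\Phi=\mathcal NF$. For $v>-1/2$, a Gaussian integral gives
\begin{equation}\label{Phi}
\Phi(w,v)=\psi(\zeta)\exp\big\{\zeta\ip w{(I-2\zeta\,\Sigma\otimes\Pi)^{-1}w}\big\},\qquad \zeta=\frac z{1+v}.
\end{equation}

\emph{Step 4: return to the imaginary axis.} Write $\xi=\sqrt R\,\omega$ with $\|\omega\|=1$, and take $\eta$ independent of $\xi$. For $u\ge0$ and $\zeta=z/(1+u)$, put
\[
q(\zeta)=\ip\omega{(I-2\zeta\Sigma)^{-1}\omega},\qquad J(u)=\psi(\zeta)e^{u\zeta\eta q(\zeta)},\qquad \tilde J(u)=J(u)-J(0)-uJ'(0).
\]
By (\ref{scores}), we have $\E\eta^2=h-2K+1$ and
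\[
\sum_{k,l}p_kp_l\eta_k\eta_l\ip{e_k}{e_l}=h-K^2,\qquad \sum_{k,l}p_kp_l\ip{e_k}{e_l}^3=h-3K+2 .
\]
The derivatives of (\ref{Phi}) at $w=0$ are sums over pairings. Of the fifteen pairings of two triples, nine join the triples once and six join them three times. It follows that
\begin{align}
\mathcal A\Phi(0,0)&=n\E\tilde J(R/n),\label{termA}\\
\tfrac12\mathcal C^2\Phi(0,0)&=\frac{z^3\psi}n\,\E\big[(h-K^2)b_{11}b_{12}b_{22}+\tfrac23(h-3K+2)b_{12}^3;\ R_1,R_2\le n\big],\label{termC}\\
\mathcal B_k^2\Phi(0,0)&=z(z\psi)''-2\eta_kz(z\psi\E b_{11})'+\eta_k^2z^2\psi\big\{(\E b_{11})^2+2\E b_{12}^2\big\}.\label{termB}
\end{align}
These formulas extend $\Lambda_n$ analytically to the strip $|\re z|\le z_0$.

In that strip, $q$ and the derivatives of $q$ and $\log\psi$ are bounded. The identity
\[
\re\frac{\zeta}{1-2\zeta\lambda}=\frac{\re\zeta-2\lambda|\zeta|^2}{|1-2\zeta\lambda|^2}
\]
shows that the exponential factor in $J$ is bounded too. Hence, for all $u\ge0$,
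\begin{equation}\label{J}
|J(u)|\le C|\psi(\zeta)|,\qquad |J^{(j)}(u)|\le C(|z|+|z|^{2j})|\psi(\zeta)|\quad(j=1,2,3).
\end{equation}
Consequently $|\tilde J(u)|\le C\min(u,u^2)\min(|z|,1/|z|)$. If $u\le1$ or $|z|\le1$, this follows from Taylor's formula and the decay of $\psi$. In the remaining case, use $|J(u)|\le C(1+u)/|z|$. The term (\ref{termC}) is at most $C|z^3\psi|m_n^2$ in modulus. Thus, throughout the strip,
\begin{equation}\label{dom}
|\Lambda_n(z)|\le C\ell_n\min(|z|,1/|z|).
\end{equation}

The analytic function $r_n=f_n-\psi-\Lambda_n$ vanishes at zero. It is bounded in the strip uniformly in $n$, by (\ref{expmom}) and (\ref{dom}). On $\re z=-z_0/9$, (\ref{line}) gives $|r_n|\le C\ell_n^{5/4}(1+|z|)^N$ for a fixed integer $N$. Apply Hadamard's three-lines theorem to $r_n(z)/\{z(2+z)^N\}$ between this line and $\re z=z_0$. Since $\frac54\cdot\frac9{10}=\frac98$, we get
\begin{equation}\label{rn}
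|r_n(z)|\le C\ell_n^{9/8}|z|(1+|z|)^N,\qquad -z_0/9\le\re z\le0 .
\end{equation}
With $\delta=1/(16N+16)$, this yields $\int_0^{t_n}|r_n(it)|\,dt/t=O(\ell_n^{17/16})$.

\emph{Step 5: identification of the leading term.} Fix $z$ in the strip. If $\E R^2<\infty$, then (\ref{J}) and dominated convergence give $n^2\E\tilde J(R/n)=\frac12\E R^2J''(0)+o(1)$. For $\xi=\xi_1$,
\[
R_1^2J''(0)=R_1^2z(z\psi)''-2\eta R_1z(z\psi b_{11})'+\eta^2z^2\psi b_{11}^2 .
\]
The truncation in (\ref{termC}) can also be removed in the limit. Adding the terms of $\Lambda_n$ gives $n\Lambda_n(z)=\widehat\Psi(z)+o(1)$. Together with (\ref{rn}), this proves the last assertion of the lemma.

Now let $\E R^2=\infty$, so that $1/n=o(\ell_n)$, and let $z$ be imaginary. For every $M$ we have $m_n\le\sqrt{M/n}+(\ell_n\E[R;R>M])^{1/2}$. Hence $m_n^2=o(\ell_n)$, and $\Lambda_n(z)=n\E\tilde J(R/n)+o(\ell_n)$. Let $J_\infty$ be $J$ with $q$ replaced by $1$. Definition (\ref{H}) gives
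\[
\widehat\Psi_n(z)=n\E\tilde J_\infty(R/n).
\]
The function $q(\zeta)-1=2\zeta\ip\omega{\Sigma(I-2\zeta\Sigma)^{-1}\omega}$ and its first two derivatives are bounded by $C_zs(X)$. The same is then true of the first two derivatives of $J-J_\infty$, uniformly in $u\ge0$. Therefore
\[
n\E|\tilde J(R/n)-\tilde J_\infty(R/n)|\le C_z\E\big[s(X)\min(R,R^2/n)\big]=o(\ell_n).
\]
The last step uses (\ref{far}), since any bounded range of $X$ contributes only $O(1/n)$.

In both cases, $\Lambda_n(it)-\widehat\Psi_n(it)=o(\ell_n)$ for each $t$. The bound (\ref{dom}) holds for $\widehat\Psi_n(it)$ by the same proof. Dominated convergence now gives $\int_0^\infty|\Lambda_n(it)-\widehat\Psi_n(it)|\,dt/t=o(\ell_n)$. The same bound and the rapid decay of $\psi$ show that the integral over $[t_n,\infty)$ in the lemma is $o(\ell_n)$. \hfill$\square$

\subsection{High frequencies}

Here we use G\"otze's symmetrization \cite{Gotze} and the multiplicative inequality of Bentkus and G\"otze \cite{BGa}. The use of that inequality to pass from $O$ to $o$ in the absence of lattice structure comes from their work on lattice points \cite{BGb}. We prove the versions we need for random exchanges between two classes, which leave the denominator of $T$ unchanged.

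\begin{lemma}\label{high}
For fixed $\delta\in(0,1)$ and $B\ge1$, and $t_n=\ell_n^{-\delta}$,
\[
\int_{t_n}^{Bn}|f_n(it)|\frac{dt}t=o(\ell_n)+O(1/n).
\]
If $X$ is non-lattice, the integral is $o(\ell_n)$.
\end{lemma}

\noindent{\bf Proof.} \emph{Step 1: random exchanges.} Form $m=\min(n_1,n_2)$ disjoint pairs, each with one observation from class 1 and one from class 2. Let $g_1,\dots,g_m$ be the differences of the $\xi$-values within the pairs. Take independent fair signs $\varepsilon_j$, and exchange the two observations of pair $j$ when $\varepsilon_j=-1$. This preserves the law of the sample and the value of $S=V-y$. It turns $W$ into
\[
W_\varepsilon=W_*+\frac1{2\sqrt n}\sum_j\varepsilon_jg_j\otimes(e_1-e_2),
\]
where $W_*$ does not depend on the signs. Put $\mu=\|e_1-e_2\|^2\in[4,2/p_*]$. Given the sample, define $\chi(t)=\E_\varepsilon e^{it\|W_\varepsilon\|^2}$. For a set $I$ of pairs, define
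\[
\Omega_I(\tau)=\sup_{l\in\mathcal H}\Big|\E_\varepsilon\exp\big\{\tfrac{i\tau}4\|U_I\|^2+i\ip l{U_I}\big\}\Big|,\qquad U_I=\sum_{j\in I}\varepsilon_jg_j .
\]
Conditioning on the remaining signs shows that $\Omega_I$ decreases as $I$ grows, and that $|\chi(t)|\le\Omega_I(\mu t/n)$.

Let $I_1,I_2\subset I$ be disjoint. Pass to $I_1\cup I_2$ and apply the Cauchy--Schwarz inequality to the average over the signs in $I_2$. This duplicates the signs in $I_1$ and cancels $\|U_{I_2}\|^2$. Averaging over the signs in $I_2$ then gives
\begin{equation}\label{sym}
\Omega_I(\tau)^2\le\E\prod_{j\in I_2}|\cos(\tau\ip U{g_j})|,\qquad U=\sum_{i\in I_1}\tilde\varepsilon_ig_i,\quad\tilde\varepsilon_i=\tfrac12(\varepsilon_i-\varepsilon_i'),
\end{equation}
where $\varepsilon'$ is an independent copy of $\varepsilon$.

Next take $I=\{j:\varepsilon_j=\varepsilon_j'\}$, which contains each pair independently with probability $1/2$. Given $I$ and the signs outside it, the common signs on $I$ are independent and fair. The phase $t\|W_\varepsilon\|^2-t'\|W_{\varepsilon'}\|^2$ is then $\mu(t-t')\|U_I\|^2/(4n)$ plus an affine function of $U_I$. Hence
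\begin{equation}\label{mult}
|\chi(t)\chi(t')|\le\E_I\Omega_I\big(\mu(t-t')/n\big).
\end{equation}

\emph{Step 2: decay.} Fix an integer $\kappa\ge\max(10,2/\delta)$, and let $r=4\kappa$. Choose $M$ so that $\E[g_1\otimes g_1;\|g_1\|\le M]$ has rank at least $r$. Take two disjoint sets of $\lfloor m/2\rfloor$ pairs and delete the pairs with $\|g_j\|>M$. Call the resulting sets $L_1,L_2$, and put $\Gamma_l=n^{-1}\sum_{j\in L_l}g_j\otimes g_j$.

The two operators have a common mean, whose $r$th eigenvalue is bounded away from zero. By the bounded differences inequality, both lie within any fixed Hilbert--Schmidt distance of that mean, except with probability $O(e^{-cn})$. Since $S\ge\frac12\operatorname{tr}\Gamma_2$, there is an event $\mathcal E$ of probability $1-O(e^{-cn})$ on which
\begin{equation}\label{good}
S\ge c,\qquad \text{and the $r$th eigenvalue of }\Gamma_2^{1/2}\Gamma_1\Gamma_2^{1/2}\text{ is at least }c .
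\end{equation}

Fix a sample in $\mathcal E$ and $0<|\tau|\le1$. Put $\nu=\min(n/2,|\tau|^{-3/2})\ge1$. Lowering the inclusion probability of $I$ to $\nu/n$ can only increase $\E_I\Omega_I(\tau)^2$. We do so, apply (\ref{sym}) with $I_l=I\cap L_l$, and average over $I_2$. As $1-|\cos x|\ge x^2/3$ for $|x|\le1$,
\[
\E_I\Omega_I(\tau)^2\le P(M|\tau|\,\|U\|>1)+\E\exp\{-\nu\tau^2\ip U{\Gamma_2U}/3\}.
\]
The last term equals $\E e^{i\ip U\gamma}$, where $\gamma\sim N(0,\frac23\nu\tau^2\Gamma_2)$ is independent of $U$. Averaging over $U$ first turns it into
\[
\E\prod_{i\in L_1}\Big\{1-\frac\nu{2n}\big(1-\cos\ip{g_i}\gamma\big)\Big\}\le P(M\|\gamma\|>1)+\det\big(I+\tfrac29\nu^2\tau^2\,\Gamma_2^{1/2}\Gamma_1\Gamma_2^{1/2}\big)^{-1/2}.
\]
Khintchine's inequality gives $\E\|U\|^{2r}\le C\E|I_1|^r\le C\nu^r$, and also $\E\|\gamma\|^{2r}\le C(\nu\tau^2)^r$. By Markov's inequality and (\ref{good}),
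\[
\E_I\Omega_I(\tau)^2\le C(\nu\tau^2)^r+C(\nu|\tau|)^{-r}\le C\big\{|\tau|^{r/2}+(n|\tau|)^{-r}\big\}.
\]
Combining this with (\ref{mult}) and $|\chi|\le1$, we obtain, on $\mathcal E$ and for all $t\ne t'$,
\begin{equation}\label{decay}
|\chi(t)\chi(t')|\le C\big\{|t-t'|^{-\kappa}+(|t-t'|/n)^\kappa\big\}.
\end{equation}
The choice $t'=0$ bounds $|\chi(t)|$ by $Ct^{-\kappa}$ for $0<t\le\sqrt n$, and by $C(t/n)^\kappa$ for $t\ge\sqrt n$.

\emph{Step 3: integration.} Since $c\le S\le V$ on $\mathcal E$, a change of variable gives, with $B'=B/c$,
\[
\int_{t_n}^{Bn}|f_n(it)|\frac{dt}t\le\E\Big[\int_{t_n/V}^{B'n}|\chi(t)|\frac{dt}t;\ \mathcal E\Big]+O(e^{-cn}\log n).
\]
The range $t\le\sqrt n$ contributes at most
\[
C\E\min\{(V/t_n)^\kappa,V/t_n\}\le Ct_n^{-\kappa}+Ct_n^{-1}\E[V;V>2].
\]
Write $V-1=V_1+V_2$, the centered contributions of $\{R_i\le n\}$ and $\{R_i>n\}$. Then $\E[V;V>2]\le8\E V_1^2+4\E|V_2|\le16\ell_n$. So this range contributes $o(\ell_n)$.

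For the other range, let $A_a=\{t\in[\sqrt n,B'n]:|\chi(t)|>a\}$, where $0<a<1$. By (\ref{decay}), two points of $A_a$ are either within $Ca^{-2/\kappa}$ of each other or more than $cna^{2/\kappa}$ apart. Cover $[0,B'n]$ by $C_Ba^{-2/\kappa}$ intervals of the latter length. This shows that $A_a$ has measure at most $C_Ba^{-4/\kappa}$. Also, every $t\in A_a$ satisfies $t\ge cna^{1/\kappa}$. If $\chi^*$ is the supremum of $|\chi|$ on $[\sqrt n,B'n]$, then
\begin{equation}\label{layer}
\int_{\sqrt n}^{B'n}|\chi(t)|\frac{dt}t=\int_0^{\chi^*}\!\!\int_{A_a}\frac{dt}t\,da\le\frac{C_B}n\int_0^{\chi^*}a^{-5/\kappa}da\le\frac{2C_B}n\sqrt{\chi^*}.
\end{equation}
As $\chi^*\le1$, the first assertion follows.

\emph{Step 4: the non-lattice case.} By (\ref{layer}), it suffices to show that $\chi^*\to0$ in probability. On $\mathcal E$ we have $|\chi(t)|\le C\epsilon^\kappa$ for $\sqrt n\le t\le\epsilon n$. Extend $g_1,g_2,\dots$ to an infinite i.i.d.\ sequence. It remains to prove that, almost surely, $\Omega_{\{1,\dots,m\}}(\tau)\to0$ uniformly on compact subsets of $(0,\infty)$ as $m\to\infty$. These functions are continuous in $\tau$ and decrease in $m$. By Dini's theorem, it is enough that their limit $\Omega_\infty(\tau)$ vanishes for every $\tau>0$.

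Almost surely, every open set meeting the support of $g_1$ contains infinitely many $g_j$. Fix such a sequence and any $\tau>0$. For $x,x'$ in the support of $X$, apply (\ref{sym}) to sets of sizes $m_1,m_2$ whose vectors $g_j$ approach $\xi(x)-\xi(x')$. We get
\[
\Omega_\infty(\tau)^2\le\E\Big|\cos\Big(\pi\vartheta\sum_{i\le m_1}\tilde\varepsilon_i\Big)\Big|^{m_2},\qquad \vartheta=\frac{2\tau\|x-x'\|^\alpha}{\pi\Delta}.
\]
Let $m_2\to\infty$ and then $m_1\to\infty$. The right side tends to $0$ if $\vartheta$ is irrational. It tends to $1/b$ if $\vartheta$ has reduced denominator $b$, because the lazy random walk becomes uniform modulo $b$. If all the numbers $\vartheta$ were rational with bounded denominators, $X$ would be lattice. Hence $\Omega_\infty(\tau)=0$. \hfill$\square$

\section{Conclusion and Future Work}\label{sec:con}

We have found the exact order of the error in the null limit theorem for the Gini correlation, for every distribution with infinite support on which the correlation is defined. For continuous distributions we have also found the leading term. The moment of order $2\alpha$ separates two regimes: an Edgeworth term of order $1/n$ on one side, and a larger term produced by one outlier on the other.

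Some cases remain open. For lattice distributions with a finite moment of order $2\alpha$, we obtain the order of the error but not its leading term. Distributions with finite support are not covered. Our constants depend on the law of $(X,Y)$, so the theorem does not address a growing dimension or number of classes. Finally, $G$ and the corrections involve population quantities. It would be useful to know how the leading term changes when they are estimated.

\section*{Supplement}

\noindent{\bf Proof of Remark \ref{iff}.} With $\ell_n$ as in (\ref{ell}), $n\ell_n$ increases to $\E\|X\|^{2\alpha}>0$. This gives the first statement. The second follows from
\begin{equation}\label{tail}
nP(\|X\|^\alpha>n)\le\ell_n=\frac2n\int_0^ntP(\|X\|^\alpha>t)\,dt+\int_n^\infty P(\|X\|^\alpha>t)\,dt .
\end{equation}
\hfill$\square$

\noindent{\bf Proof of Remark \ref{support}.} The two classes contain equally many ones with probability $\binom n{n/2}2^{-n}\ge cn^{-1/2}$. On that event $T=0$, whereas $G(0)=0$. \hfill$\square$

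\medskip
\noindent{\bf Derivations for the Examples.} Example 1 follows from Part 2 of Theorem \ref{main} and (\ref{first}).

In Example 2, (\ref{far}) gives $P(R>t)\sim P(\|X\|^\alpha>t\Delta/2)$. By (\ref{tail}) and Karamata's theorem, $\ell_n$ is comparable to $nP(R>n)$. Moreover,
\[
n\E H_{R/n}(x)=\int_0^\infty\partial_uH_u(x)\,nP(R>nu)\,du .
\]
By (\ref{Hbound}), the range $u\le M/n$ contributes $O(1/n)=o(\ell_n)$. For a large fixed $M$, Potter's bounds allow us to replace $P(R>nu)/P(R>n)$ by its limit $u^{-\beta}$ on the remaining range, uniformly in $x$. Integration by parts gives the stated formula.

In Example 3, $P(|X|^\alpha>t)\sim(2/\pi)t^{-1/\alpha}$, and the three rates follow from (\ref{tail}). \hfill$\square$

\end{document}
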